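# An ε-Approximation Scheme for Minimum Variance Problems with an Almost Optimal Number of Parametric Calls

Claude

*Autonomous unpublished manuscript*

**Abstract** The minimum variance problem asks for a feasible allocation of a resource to $n$ activities that minimizes the variance of their profits. Assuming that the maximin profit does not exceed the minimax profit, Katoh gave an ε-approximation scheme that solves three auxiliary problems and $O(n/\sqrt\epsilon)$ parametric problems.

Under the same assumption, and for $\epsilon\le1/3$, we show that one auxiliary problem and $\lceil\sqrt{(n-1)/\epsilon}\,\rceil+1$ parametric problems suffice. For $n\ge5$, every deterministic algorithm that sees the feasible set only through such problems needs $\lceil\sqrt{(n-1)/\epsilon}\,\rceil$ parametric calls in the worst case. Our count is thus optimal up to one call. The scheme also tolerates inexact solutions. This yields a fully polynomial time approximation scheme for arbitrary nondecreasing integer-valued profits when a fixed amount of an integer resource is allocated under laminar constraints. Finally, we prove that the integer problem is NP-hard even with increasing affine profits, individual bounds and a fixed total. For this case the exponent $1/2$ of $1/\epsilon$ cannot be lowered unless the Strong Exponential Time Hypothesis fails.

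## 1 Introduction

Fair allocation of a resource, with fairness measured by the variance of the resulting profits, was studied by Katoh [10]. Let $E$ be a set of $n\ge2$ activities, let $S\subseteq R^E$ be a nonempty feasible set, and let $h_e(x(e))$ be the profit of activity $e$ under allocation $x$. Put

$$\mu(x)=\frac1n\sum_{e\in E}h_e(x(e)),\qquad \mathrm{var}(x)=\sum_{e\in E}\{h_e(x(e))-\mu(x)\}^2. \tag{1}$$

The *minimum variance problem* and its parametric problem are

$$P:\ \text{minimize }\{\mathrm{var}(x)\mid x\in S\}, \tag{2}$$

$$P(\lambda):\ \text{minimize }\Big\{\sum_{e\in E}\big(h_e(x(e))^2-\lambda h_e(x(e))\big)\ \Big|\ x\in S\Big\}. \tag{3}$$

A feasible solution is *ε-approximate* if its variance is at most $1+\epsilon$ times the optimum. A *fully polynomial time approximation scheme* (FPAS) finds one in time polynomial in the input size and $1/\epsilon$.

The main result of [10] (Theorem 5.1 there) assumes that the maximin profit is at most the minimax profit. It finds an ε-approximate solution in

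$$O(Tn/\sqrt\epsilon+T_{MINIMAX}+T_{MAXIMIN}+T_{FAIR}) \tag{4}$$

time. Here $T$ is the time for solving $P(\lambda)$, and the other terms belong to three auxiliary problems recalled in Section 2. The method estimates the optimal variance from the minimum range of the profits, and then solves $P(\lambda)$ on a uniform grid of up to about $\sqrt{2n(n-1)/\epsilon}$ points. We know of no later improvement of (4).

The range determines the variance only up to a factor of order $n$. We avoid this loss by making no initial estimate. Our scheme moves outward from the minimax value, with steps determined by the best variance found so far. Under the assumption of [10], and for $0<\epsilon\le1/3$, it solves $P(\lambda)$ at most $\lceil\sqrt{(n-1)/\epsilon}\,\rceil+1$ times. At the price of a constant factor, any one of the auxiliary problems can supply the starting point, and so (4) becomes

$$O\big(T\sqrt{n/\epsilon}+\min\{T_{MINIMAX},T_{MAXIMIN},T_{FAIR}\}\big). \tag{5}$$

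The scheme also works with inexact solutions of the parametric problem. The special cases for which [10] obtains an FPAS all have affine or certain power profits, which make $P(\lambda)$ convex. For other profits, [10] gives a pseudopolynomial algorithm over

$$S=\Big\{x\in Z^E\ \Big|\ \sum_{e\in E}x(e)=c,\ l\le x\le u\Big\}. \tag{6}$$

We obtain an FPAS for all nondecreasing integer-valued profits over (6), even when laminar constraints are added.

We then show, in two ways, that little room is left. First, for $n\ge5$ and $\epsilon\le1/3$, our number of calls is within one of the deterministic optimum when $S$ is accessible only through the parametric and auxiliary problems. Randomization with constant success probability saves at most a constant factor. Second, consider explicitly given instances with feasible set (6) and increasing affine profits. These are NP-hard, and under the Strong Exponential Time Hypothesis (SETH) [9] no scheme for them runs in time $\epsilon^{-1/2+\delta}$ times a polynomial in the input size, for any $\delta>0$.

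Several earlier works are related to ours. Parametric schemes for quasiconcave programs and for 0–1 minimum variance problems appear in [12] and [11], and [8] treats resource allocation in general. Choosing steps from the best value found so far is a classical device in univariate global optimization [1], [3]. Our dynamic program for laminar constraints uses geometric rounding in the manner of $K$-approximation sets [6], which [7] applies to a different allocation problem on trees. Sahraei and Gastpar [14] solve lattice problems with a diagonal minus low-rank Gram matrix, the form that the variance has, in polynomial time under a conditioning assumption. Our hard instances have widely differing slopes. Our reduction uses the known encoding of satisfiability by simultaneous incongruences [16], [5], and is related in spirit to hardness proofs for Diophantine approximation [13], [2]. Its additional ingredient is a variance problem with a very large, prescribed set of optimal mean values.

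The rest of the paper is arranged as follows. Section 2 fixes the assumptions, and Section 3 relates $P$ to $P(\lambda)$. Section 4 presents the scheme, and Section 5 bounds the number of calls from below. Section 6 treats special cases. Section 7 proves the hardness results.

## 2 Assumptions and Definitions

The auxiliary problems of [10] are

$$P_{MINIMAX}:\ \text{minimize }\{\max_e h_e(x(e))\mid x\in S\},$$

$$P_{MAXIMIN}:\ \text{maximize }\{\min_e h_e(x(e))\mid x\in S\},$$

$$P_{FAIR}:\ \text{minimize }\{d(x)\mid x\in S\},$$

where $d(x)=\max_eh_e(x(e))-\min_eh_e(x(e))$ is the range of the profits. Write $v_{MINIMAX}$ and $v_{MAXIMIN}$ for the first two optimal values. We assume the following.

**(A1)** These two values are finite, and an algorithm is available for at least one of the three problems.

**(A2)** $v_{MAXIMIN}\le v_{MINIMAX}$.

Assumption (A2) is that of [10], while (A1) is weaker than its counterpart there. We take $0<\epsilon\le1/3$ throughout, since a larger $\epsilon$ can be replaced by $1/3$.

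As in [10], evaluations of $h_e$ and operations on real numbers, including square roots, have unit cost. Theorem 6.2 and Section 7 use bit complexity instead. Solving any of the above problems is taken to cost $\Omega(n)$ time, since a vector is returned. We also write $\mu(y)$ and $\mathrm{var}(y)$ for a profit vector $y\in R^n$ itself.

## 3 Relationship between P and the Parametric Problem

For real $t$ define

$$G(x,t)=\sum_{e\in E}\{h_e(x(e))-t\}^2=\mathrm{var}(x)+n\{\mu(x)-t\}^2, \tag{7}$$

and let $g(t)=\inf_{x\in S}G(x,t)$. The objective of $P(2t)$ is $G(x,t)-nt^2$, so solving $P(2t)$ means minimizing $G(\cdot,t)$.

For $\alpha\ge1$, an *α-solver* is a procedure that, given $t$, returns $x\in S$ with

$$\mathrm{var}(x)\le\alpha g(t). \tag{8}$$

By (7), an algorithm that minimizes $G(\cdot,t)$ within a factor $\alpha$ is an α-solver. In particular, an exact algorithm for $P(\lambda)$ is a 1-solver.

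A number $v$ is a *κ-center* if

$$\sqrt n\,|\mu(x)-v|\le\kappa\sqrt{\mathrm{var}(x)}\quad\text{for all }x\in S. \tag{9}$$

We obtain centers from the following form of Samuelson's inequality [15].

**Lemma 3.1** *If $y\in R^n$ and $\min_ey_e\le v\le\max_ey_e$, then $n\{\mu(y)-v\}^2\le(n-1)\mathrm{var}(y)$.*

**Proof.** Choose $e$ so that $\Delta=y_e-\mu(y)$ satisfies $|\Delta|\ge|v-\mu(y)|$. The other $n-1$ deviations from the mean sum to $-\Delta$. By the Cauchy–Schwarz inequality, $\mathrm{var}(y)\ge\Delta^2+\Delta^2/(n-1)$. □

**Lemma 3.2** *Both $v_{MINIMAX}$ and $v_{MAXIMIN}$ are $\sqrt{n-1}$-centers. If $x^\circ$ is optimal to $P_{FAIR}$, the midpoint $v^\circ$ of its largest and smallest profits is a $(\sqrt{n-1}+\sqrt{n/2})$-center.*

**Proof.** By (A2), every $x\in S$ satisfies

$$\min_eh_e(x(e))\le v_{MAXIMIN}\le v_{MINIMAX}\le\max_eh_e(x(e)).$$

Lemma 3.1 gives the first claim. Applied to $x^\circ$, the same chain gives $|v^\circ-v_{MINIMAX}|\le d(x^\circ)/2\le d(x)/2$. The two extreme profits of $x$ contribute at least $d(x)^2/2$ to its variance, so $d(x)/2\le\sqrt{\mathrm{var}(x)/2}$. The second claim follows by the triangle inequality. □

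## 4 Description of the Approximation Scheme

The parameter $\theta$ below serves only to permit rounded steps. It equals 1 unless stated otherwise.

**Procedure SWEEP**

**Input:** A κ-center $v$, an α-solver, $0<\epsilon\le1/3$ and $0<\theta\le1$.

**Output:** A solution whose variance is at most $\alpha(1+\epsilon)$ times the optimum.

**Step 1:** Let $J$ be the least nonnegative integer with $(2\theta J+1)\sqrt\epsilon\ge\kappa$. Set $j=0$ and $w_0=0$.

**Step 2:** Call the solver at $t=v+w_j$ and $t=v-w_j$ (only once if $j=0$). Let $V_j$ be the least variance among all solutions obtained so far.

**Step 3:** If $j=J$, output an obtained solution of variance $V_j$ and halt.

**Step 4:** Put

$$\sigma_j=\sqrt{\frac{V_j}{\alpha(1+\epsilon)}},\qquad \delta_j=2\sigma_j\sqrt{\epsilon/n}. \tag{10}$$

Choose $w_{j+1}$ with $\theta\delta_j\le w_{j+1}-w_j\le\delta_j$. Increase $j$ by one and return to Step 2. □

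If $V_j$ is far above the optimum, the next step is much longer than the mesh that a uniform grid would need. In that case, however, the calls of round $j$ also exclude a good solution from a much longer interval. The next lemma shows that this makes up for the longer step.

**Lemma 4.1** *If $0<\epsilon\le1/3$ and $0\le\sigma\le s$, then*

$$\sqrt{(1+\epsilon)s^2-\sigma^2}+\sqrt\epsilon\,\sigma\ge2\sqrt\epsilon\,s.$$

**Proof.** The left side is concave in $\sigma$, so it suffices to check the endpoints. At $\sigma=s$ equality holds. At $\sigma=0$ the inequality follows from $1+\epsilon\ge4\epsilon$. □

**Lemma 4.2** *For every $x\in S$, we have $V_J\le\alpha(1+\epsilon)\mathrm{var}(x)$.*

**Proof.** Define $\sigma_J$ also by (10), so that $\sigma_0\ge\dots\ge\sigma_J$. Put

$$\sigma=\sqrt{\mathrm{var}(x)},\qquad u=\sqrt n\,|\mu(x)-v|,\qquad r_j=\sqrt n\,w_j,$$

and suppose that $\sigma<\sigma_J$. Step 4 gives

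$$2\theta\sqrt\epsilon\,\sigma_j\le r_{j+1}-r_j\le2\sqrt\epsilon\,\sigma_j\qquad(0\le j<J). \tag{11}$$

In round $j$, consider the call made on the same side of $v$ as $\mu(x)$. By (7) and (8), $V_j\le\alpha\{\sigma^2+(u-r_j)^2\}$. Hence

$$|u-r_j|\ge\sqrt{(1+\epsilon)\sigma_j^2-\sigma^2}>\sqrt\epsilon\,\sigma\qquad(0\le j\le J). \tag{12}$$

Suppose first that $r_j\le u\le r_{j+1}$ for some $j<J$. Use the first inequality of (12) for $j$, and both inequalities for $j+1$. With Lemma 4.1 they give

$$r_{j+1}-r_j>\sqrt{(1+\epsilon)\sigma_j^2-\sigma^2}+\sqrt\epsilon\,\sigma\ge2\sqrt\epsilon\,\sigma_j,$$

contrary to (11).

Since $u\ge r_0=0$, the only remaining case is $u\ge r_J$. Then (11), (12) and the choice of $J$ give

$$u>r_J+\sqrt\epsilon\,\sigma\ge(2\theta J+1)\sqrt\epsilon\,\sigma\ge\kappa\sigma,$$

contrary to (9). Therefore $\sigma_J\le\sigma$, which is the assertion. □

**Theorem 4.1** *Assume (A1), (A2) and $0<\epsilon\le1/3$. Started from $v_{MINIMAX}$ or $v_{MAXIMIN}$, procedure SWEEP finds a solution whose variance is at most $\alpha(1+\epsilon)$ times the optimum, using at most*

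$$\Big\lceil\sqrt{(n-1)/\epsilon}\,\Big\rceil+1 \tag{13}$$

*calls to an α-solver. Started from an optimal solution of $P_{FAIR}$, it does so with $O(\sqrt{n/\epsilon})$ calls. In particular, if $P(\lambda)$ is solved exactly in time $T$, an ε-approximate solution of $P$ is found in time (5).*

**Proof.** Correctness follows from Lemmas 3.2 and 4.2. The number $2J+1$ of calls is the least odd integer not below $\kappa/\sqrt\epsilon$, so it is at most $\lceil\kappa/\sqrt\epsilon\rceil+1$. Apart from the calls, each round takes $O(n)$ time. □

With $\theta=1/2$, each nonzero step may be chosen as a power of two, found by comparing its square with $\delta_j^2$. Thus no irrational numbers are needed for rational data, and the number of calls remains $O(\sqrt{n/\epsilon})$.

## 5 Lower Bounds on the Number of Calls

In this section every $h_e$ is the identity. An algorithm knows $n$ and $\epsilon$, and learns about $S$ only from an oracle that returns optimal solutions. It must be correct however the oracle breaks ties. Other computation is free.

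**Theorem 5.1** *Let $n\ge5$ and $0<\epsilon\le1/3$. Suppose that a randomized algorithm is given optimal solutions of all three auxiliary problems and makes at most $m$ calls to $P(\lambda)$. If it returns an ε-approximate solution with probability at least $p$ for every compact $S$ satisfying (A2), then*

$$m\ge p\sqrt{(n-1)/\epsilon}.$$

*In particular, (13) exceeds the best possible bound for deterministic algorithms by at most one.*

**Proof.** Put $\kappa=\sqrt{n-1}$ and $\rho=\sqrt{1+\epsilon}$, and consider the compact set

$$S_0=\{y\in R^n\mid\min_ey_e\le0\le\max_ey_e,\ \mathrm{var}(y)=\rho^2\}.$$

Let $z=(1-n,1,\dots,1)/\sqrt{n(n-1)}$, and let $\mathbf 1$ be the all-one vector. For $|u|\le\kappa$ define $y(u)=(u/\sqrt n)\mathbf 1\pm z$, with the plus sign exactly when $u\ge0$. This vector has mean $u/\sqrt n$, variance 1 and range $\sqrt{n/(n-1)}$. Its smallest entry is nonpositive and its largest is nonnegative.

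Fix $s>0$ with $8/9\le s^2<1$, and let $S(u)=S_0\cup\{s\,y(u)\}$. Since $(1+\epsilon)s^2<\rho^2$, the only ε-approximate solution in $S(u)$ is $s\,y(u)$.

We first show that the auxiliary problems reveal nothing about $u$. The set $S_0$ contains a translate of $\rho z$ with largest entry 0 and another with smallest entry 0. They solve $P_{MINIMAX}$ and $P_{MAXIMIN}$ over every $S(u)$, and (A2) holds.

The set $S_0$ also contains a vector with $\lfloor n/2\rfloor$ zero entries and all other entries equal. Since $\lfloor n^2/4\rfloor\ge3(n-1)/2$, its squared range is

$$\frac{\rho^2n}{\lfloor n^2/4\rfloor}\le\frac89\cdot\frac n{n-1}\le s^2\frac n{n-1}.$$

So a fixed optimal solution of $P_{FAIR}$ over $S_0$ is optimal over every $S(u)$.

Now consider a call to $P(2t)$. Let $\tau=\sqrt n\,t$, and let $\bar\tau$ be the point of $[-\kappa\rho,\kappa\rho]$ nearest to $\tau$. By (7) and Lemma 3.1, the vector $\rho\,y(\bar\tau/\rho)$ minimizes $G(\cdot,t)$ over $S_0$, with value $\rho^2+(\tau-\bar\tau)^2$. The oracle returns this vector unless $s\,y(u)$ is strictly better. Since $su\in[-\kappa\rho,\kappa\rho]$,

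$$G(s\,y(u),t)=s^2+(\tau-su)^2\ge s^2+(\tau-\bar\tau)^2+(\bar\tau-su)^2.$$

Thus $s\,y(u)$ is returned only if $|\bar\tau-su|<\sqrt{\rho^2-s^2}$.

Fix the random choices of the algorithm and run it on $S_0$. The run on $S(u)$ is identical, except for a set of values $u$ of measure at most $2m\sqrt{\rho^2-s^2}/s$. The output of that common run equals $s\,y(u)$ for at most one $u$. Averaging over uniform $u\in[-\kappa,\kappa]$ and over the random choices gives

$$p\le\frac{m\sqrt{\rho^2-s^2}}{s\kappa}.$$

The theorem follows by letting $s$ tend to 1. □

The one auxiliary problem that SWEEP retains cannot be dispensed with.

**Theorem 5.2** *Fix $n\ge2$ and $\epsilon>0$. No deterministic algorithm that uses only a bounded number of calls to $P(\lambda)$, and no auxiliary problem, finds an ε-approximate solution for every finite $S$ satisfying (A2).*

**Proof.** A call to $P(2t)$ returns a point of $S$ nearest to the query point $t\mathbf 1$. An adversary maintains a finite set $Y$, initially empty, and a nonempty open interval $I$ with the following properties.

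(i) $I\subseteq(\min_ey_e,\max_ey_e)$ for every $y\in Y$.

(ii) Each past answer is a point of $Y$ nearest to its query point, and is strictly nearer to it than $w\mathbf 1$ is, for every $w\in I$.

Given a new $t$, choose $w\in I$ with $w\ne t$. Choose a vector $z$ with entries of both signs and $(t-w)\sum_ez_e>0$. For small $\gamma>0$, the point $y=w\mathbf 1+\gamma z$ is strictly nearer to $t\mathbf 1$ than $w\mathbf 1$ is, and by (ii) it improves no past answer. Add $y$ to $Y$, answer with a nearest point of $Y$, and shrink $I$ to a sufficiently small neighborhood of $w$. Both properties are preserved.

When the algorithm stops, choose $w\in I$ such that $w\mathbf 1$ is not its output, and let $S=Y\cup\{w\mathbf 1\}$. All answers were correct, and $v_{MINIMAX}=v_{MAXIMIN}=w$. The only point of $S$ with variance zero is $w\mathbf 1$, so the algorithm has failed. □

## 6 Special Cases Satisfying the Assumptions

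As observed in [10], (A2) holds whenever the $h_e$ are nondecreasing and $\sum_ex(e)$ is constant on $S$. Indeed, otherwise two feasible vectors would satisfy $h_e(x(e))>h_e(x'(e))$, and hence $x(e)>x'(e)$, for every $e$.

Section 6 of [10] treats the following cases.

(a) The profits are increasing and affine, and $S$ is a polyhedron on which $\sum_ex(e)$ is constant.

(b) The profits are increasing and affine, and $S$ is the set of real or integer bases of a submodular system, with the oracle assumptions (B1) and (B2) of [10].

(c) $h_e(x)=a_ex^{b_e}$ with $a_e>0$ and $1/2\le b_e<1$, and $S$ is the set of real or integer bases of a polymatroid, with the same oracle assumptions.

It is shown there that $P_{MINIMAX}$ and $P(\lambda)$ can be solved in polynomial time, where $\lambda\ge0$ is required in case (c). Let $\tau$ bound the time for these two problems.

**Theorem 6.1** *In cases (a), (b) and (c), an ε-approximate solution can be found in $O(\tau\sqrt{n/\epsilon})$ time. If $S$ is given by (6) with $l\ge0$, and the profits are as in (b) or (c), the time is $O(n^{3/2}\log(2+L/n)/\sqrt\epsilon)$, where $L=c-\sum_el(e)$.*

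**Proof.** In case (c) the profits are nonnegative, so $g(0)\le g(t)$ for $t<0$. Solving $P(2\max\{t,0\})$ is therefore a 1-solver. Theorem 4.1 now applies in all three cases. For (6), the algorithm of [4] gives $\tau=O(n\log(2+L/n))$, as in the proof of Theorem 7.2 of [10]. □

We next turn to a case in which $P(\lambda)$ need not be convex. A family of sets is *laminar* if any two members are disjoint or nested. Write $x(A)=\sum_{e\in A}x(e)$.

(d) $S=\{x\in Z^E\mid l_A\le x(A)\le u_A\text{ for all }A\in\mathcal F\}$ is nonempty, where $\mathcal F$ is a laminar family containing $E$ and all singletons, and $l_E=u_E$. The bounds are integers of absolute value at most $U$. Each $h_e$ is nondecreasing, integer-valued and given by an evaluation oracle, with $|h_e|\le H$ between its bounds. Here $U,H\ge2$.

This includes the feasible set (6). By adding sets with redundant bounds, we may regard $\mathcal F$ as a binary tree with root $E$ and the singletons as leaves.

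**Lemma 6.1** *In case (d), let $t$ be rational and let $1/\eta$ be a positive integer. A vector $x\in S$ with $G(x,t)\le(1+\eta)g(t)$ can be found in time polynomial in $n$, $\log U$, $\log H$, $1/\eta$ and the length of $t$.*

**Proof.** For $A\in\mathcal F$, let $S_A\subseteq Z^A$ be the set defined by the constraints of $A$ and its descendants. The *cost* of $x\in S_A$ is $\sum_{e\in A}\{h_e(x(e))-t\}^2$. Put $\gamma=\eta/(2n)$. A *level* is either zero or an integer power of $1+\gamma$.

For each $A$ we build a list of pairs $(I,w)$, where $I$ is a nonempty integer interval and the $w$ are distinct levels. The list has three properties.

(i) Its intervals have a common point.

(ii) If $(I,w)$ is listed and $z\in I$, then some $x\in S_A$ with $x(A)=z$ has cost at most $w$.

(iii) For every $x\in S_A$, some listed $(I,w)$ has $x(A)\in I$ and $w$ at most $(1+\gamma)^{|A|}$ times the cost of $x$.

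Let $b$ be the denominator of $t$. At a leaf, every positive cost lies in $[b^{-2},(H+|t|)^2]$. Take level zero and all levels obtained by rounding up a number in this range. For each such $w$, the points of cost at most $w$ form an interval, because $h_e$ is monotone, and its ends are found by binary search. List the nonempty intervals. They are nested, and (i)–(iii) hold.

At an internal node $A$, take each pair $(I,w)$ of one child and each pair $(I',w')$ of the other. Form the interval $(I+I')\cap[l_A,u_A]$, and attach to it $w+w'$ rounded up to a level. Discard the empty intervals.

All the sums $I+I'$ contain a common point $z$. Hence every remaining interval contains the point of $[l_A,u_A]$ nearest to $z$. We may therefore replace the intervals of equal level by their union, which is again an interval. Properties (i) and (ii) follow. Property (iii) follows because each child has at most $|A|-1$ elements and rounding loses one factor $1+\gamma$.

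We have $(1+\gamma)^n\le1+\eta\le2$. Thus all positive levels used lie in $[b^{-2},2n(H+|t|)^2]$, and their number and bit lengths are polynomial. By (iii), the least level at the root is at most $(1+\eta)g(t)$. A solution as in (ii) is recovered from the root downward. At each node, find a pair of child intervals that produced the required sum at the required level, and split the sum between them. □

**Theorem 6.2** *In case (d), an ε-approximate solution of $P$ can be found in time polynomial in $n$, $\log U$, $\log H$ and $1/\epsilon$.*

**Proof.** The value $v_{MINIMAX}$ is an integer in $[-H,H]$. A condition $\max_eh_e(x(e))\le w$ shortens the interval at each leaf, and its feasibility is decided by adding and intersecting intervals up the tree. So $v_{MINIMAX}$ is found by binary search.

Let $\eta=1/\lceil3/\epsilon\rceil$. Run SWEEP from $v_{MINIMAX}$ with accuracy $\eta$, the $(1+\eta)$-solver of Lemma 6.1, $\theta=1/2$, and powers of two as nonzero steps. Each $V_j$ is a multiple of $1/n$ and is at most $nH^2$, so all query points have polynomial length. By Lemma 4.2 the approximation factor is at most $(1+\eta)^2\le1+\epsilon$. □

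## 7 Hardness of a Simple Case

Let $P_{AFF}$ be problem $P$ with feasible set (6), $l=0$, and profits $h_e(x)=a_ex+b_e$ with $a_e>0$. All data are rational and written in binary. This is a special case of (b). Section 5 does not exclude a faster algorithm that exploits these explicit data, so we treat that possibility here.

Define $D_a(t)=\mathrm{dist}(t,aZ)^2$. A *term of period $a$* is a function $D_a(t-b)$, where $a$ is a positive integer and $2b$ is an integer. It is the least contribution to $G(x,t)$ of an unconstrained integer activity with profit $ax+b$. A term is $a$-Lipschitz and has values in $[0,a^2/4]$. Its second derivative is 2, except at the points of $b+a/2+aZ$, where its first derivative jumps by $-2a$.

The equality constraint in (6) will be absorbed by one activity whose profit is almost zero. This activity contributes about $t^2$ to $G(x,t)$. The first two lemmas cancel the growth of $t^2$ on a large set, using few terms.

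**Lemma 7.1** *Let $C,r,d$ be positive integers, $a=(C+2r)d$, and $Y=\{jd\mid j\in Z,\ |j|\le r\}+aZ$. Define*

$$F(t)=\sum_{j=1-r}^{r}D_a\big(t-a/2-(j-\tfrac12)d\big).$$

*Then for every real $t$,*

$$C\,D_a(t)+F(t)=F(0)+(C+2r)\,\mathrm{dist}(t,Y)^2. \tag{14}$$

**Proof.** Both sides are continuous and have period $a$. On $[-a/2,a/2]$ we have $D_a(t)=t^2$, and a nearest point of $Y$ lies among $-rd,\dots,rd$.

In the interior of this interval, both sides have second derivative $2(C+2r)$ except at the $2r$ points $(j-\frac12)d$. At each of these, the derivative of the left side jumps by $-2a$, and that of the right side by $-2(C+2r)d=-2a$. So the difference of the two sides is affine on the interval. By periodicity it is constant, and it vanishes at $t=0$. □

Let $r,k$ be positive integers and put $C_i=1+2ri$. We call positive integers $d_1,\dots,d_k$ a *chain* if $C_id_i$ divides $d_{i-1}$ for $2\le i\le k$. For a chain put

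$$M=C_1d_1,\qquad W=\Big\{\sum_{i=1}^kz_id_i\ \Big|\ z_i\in Z,\ |z_i|\le r\Big\}. \tag{15}$$

Since $d_i\le d_{i-1}/3$, we have $W\subseteq[-M,M]$.

**Lemma 7.2** *For every chain one can write down $2rk$ terms, of periods at most $M$, such that the sum $f(t)$ of $t^2$ and these terms satisfies $f(t)\ge f(0)$ for all real $t$, with equality on $W$.*

**Proof.** Let $F_i$, $Y_i$ and $a_i=C_id_i$ be given by Lemma 7.1 for $(C_{i-1},r,d_i)$. Put $f_i(t)=t^2+F_1(t)+\dots+F_i(t)$. Define $W_i$ as in (15) using the first $i$ summands, with $W_0=\{0\}$. Then $W_{i-1}\subseteq a_iZ$ and $W_i\subseteq Y_i\subseteq d_iZ$. We prove by induction on $i\ge1$ that

$$f_i(t)\ge f_i(0)+C_iD_{d_i}(t),\quad\text{with equality if }\mathrm{dist}(t,W_i)\le d_i/2. \tag{16}$$

First we have

$$f_{i-1}(t)\ge f_{i-1}(0)+C_{i-1}D_{a_i}(t),\quad\text{with equality if }\mathrm{dist}(t,W_{i-1})\le a_i/2. \tag{17}$$

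For $i=1$ this is clear, since $f_0(t)=t^2$ and $C_0=1$. For $i>1$ it follows from (16) for $i-1$. Indeed, $a_i$ divides $d_{i-1}$, so $D_{d_{i-1}}\ge D_{a_i}$, and both equal $\mathrm{dist}(t,W_{i-1})^2$ when this distance is at most $a_i/2$.

Adding $F_i(t)$ to (17) and using (14), we get

$$f_i(t)\ge f_i(0)+C_i\,\mathrm{dist}(t,Y_i)^2\ge f_i(0)+C_iD_{d_i}(t).$$

Suppose that $\mathrm{dist}(t,W_i)\le d_i/2$. Then $\mathrm{dist}(t,W_{i-1})\le(r+\frac12)d_i\le a_i/2$, so the first inequality is tight. The second is tight because $W_i\subseteq Y_i\subseteq d_iZ$. This proves (16), and $f=f_k$ has the required properties. □

The next lemma penalizes a single residue class.

**Lemma 7.3** *For integers $q\ge3$ and $\rho$, there are a constant $\beta\in[0,q^3/4]$ and a sum of $q$ terms of period $q$ whose value at an integer $t$ is $\beta+2q$ if $t\equiv\rho\pmod q$, and $\beta$ otherwise.*

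**Proof.** By translation assume $\rho=0$. Let $\psi(t)=D_q(t-q/2)$, which equals $(t-q/2)^2$ on $[0,q]$. At an integer $t$, the quantity $2\psi(t)-\psi(t-1)-\psi(t+1)$ is $2q-2$ if $q$ divides $t$, and $-2$ otherwise. The sum $\sum_{j=0}^{q-1}\psi(t-j)$ is constant on the integers. Adding the two expressions gives

$$3\psi(t)+\sum_{j=2}^{q-2}\psi(t-j),$$

which is a sum of $q$ terms with the stated values. The bound on $\beta$ holds because $\beta$ is its value at $t=1$. □

Given a list of forbidden residue classes, call an integer *free* if it lies in none of them.

**Lemma 7.4** *Suppose we are given a chain and $m$ forbidden residue classes with moduli between 3 and $Q$. In time polynomial in $r,k,m,Q$ and $\log M$, one can construct an instance of $P_{AFF}$ and a number $\Gamma\in[0,rkM^2+mQ^3]$ with the following properties.*

*(i) If $W$ contains a free integer, the minimum variance is at most $\Gamma+1$.*

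*(ii) If no integer is free, the minimum variance is at least $\Gamma+4$.*

**Proof.** Let $\Phi$ be the sum of the functions of Lemma 7.3 over the forbidden classes, and let $\beta$ be the sum of their constants. The function $\Phi$ is $\Lambda$-Lipschitz with $\Lambda=mQ^2$. With $f$ from Lemma 7.2, put

$$\Psi(t)=f(t)+\Phi(t)+\Lambda^2D_1(t),\qquad\Gamma=f(0)+\beta.$$

The number $\Gamma$ is a multiple of $1/4$ and lies in the stated range.

If $s\in W$ is free, then $\Psi(s)=\Gamma$. If no integer is free, then $\Phi\ge\beta+6$ on the integers. In that case, for every real $t$ and $\xi=\mathrm{dist}(t,Z)$,

$$\Psi(t)\ge\Gamma+6-\Lambda\xi+\Lambda^2\xi^2\ge\Gamma+5. \tag{18}$$

Counting $\Lambda^2D_1$ as $\Lambda^2$ terms, write

$$\Psi(t)=t^2+\sum_{e=1}^{n-1}D_{p_e}(t-b_e),\qquad0\le b_e<p_e,$$

where $n-1\le2rk+mQ+\Lambda^2$. For $1\le e\le n-1$, introduce an activity with

$$h_e(x)=b_e+p_e(x-M-1),\qquad0\le x\le2M+2.$$

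Its profits lie in $b_e+p_eZ$ and include a point of this progression nearest to any given $s\in[-M,M]$.

Put $c=(n-1)(2M+2)$ and $\zeta=1/(4\Gamma+20)$. Add an activity 0 with $h_0(x)=\zeta x/c$ for $0\le x\le c$, and require the total allocation to be $c$. Every choice of $x(1),\dots,x(n-1)$ within their bounds extends to a feasible allocation.

For a feasible $x$, let $y$ be its profit vector with the profit of activity 0 replaced by zero. The square root of the variance is the norm of an orthogonal projection, so

$$\big|\sqrt{\mathrm{var}(x)}-\sqrt{\mathrm{var}(y)}\big|\le\zeta.$$

Moreover, $\mathrm{var}(y)=\min_t\{t^2+\sum_{e\ge1}(y_e-t)^2\}$.

In case (i), choose each $y_e$ with $e\ge1$ nearest to a free $s\in W$. Then $\mathrm{var}(y)\le\Psi(s)=\Gamma$, so $\mathrm{var}(x)\le(\sqrt\Gamma+\zeta)^2\le\Gamma+1$.

In case (ii), (18) gives $\mathrm{var}(y)\ge\Gamma+5$ for every feasible $x$. Hence $\mathrm{var}(x)\ge(\sqrt{\Gamma+5}-\zeta)^2\ge\Gamma+4$. □

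We now encode satisfiability by forbidden classes, following the idea of [16]. Consider a CNF formula with $\nu$ variables and no empty clause. Partition the variables into blocks. Assign pairwise coprime moduli $m_i\ge3$ to the blocks, with $m_i\ge2^b$ for a block of $b$ variables, and let $N=\prod_im_i$.

An integer $t$ encodes the assignment in which block $i$ takes the lowest binary digits of $t\bmod m_i$. By the Chinese remainder theorem, every assignment is encoded. For each clause, let $q$ be the product of the moduli of the blocks that it meets, and forbid the classes modulo $q$ that falsify it. Then $t$ is free exactly when it encodes a satisfying assignment, and this depends only on $t\bmod N$.

**Theorem 7.1** *Problem $P_{AFF}$ is NP-hard.*

**Proof.** We reduce from 3-SAT with $\nu$ sufficiently large. Take $r=1$, $k=\nu^2$ and blocks of one variable. As moduli take $\nu$ distinct primes in $(2k+1,4k+2]$, which exist by the prime number theorem. Then $N\le(4k+2)^\nu\le3^k$, and each $C_i=2i+1$ is coprime to $N$.

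Choose $1\le n_i\le N$ with $n_iC_i\equiv3\pmod N$, and define a chain by $d_k=1$ and $d_{i-1}=n_iC_id_i$. Then $d_i\equiv3^{k-i}\pmod N$. The sums $\sum_iz_i3^{k-i}$ with $z_i\in\{-1,0,1\}$ form $3^k$ consecutive integers, so $W$ meets every class modulo $N$.

Thus a satisfiable formula gives case (i) of Lemma 7.4, and an unsatisfiable one gives case (ii). The parameters $k,m,Q$ and $\log M$ are polynomial in the size of the formula. □

SETH asserts that there is no $\delta>0$ for which $K$-SAT with $\nu$ variables can be solved in $O(2^{(1-\delta)\nu})$ time for every fixed $K$.

**Theorem 7.2** *Let $\omega\ge1$ and $0<\delta<1/2$ be constants. Suppose that an algorithm finds an ε-approximate solution of every instance $I$ of $P_{AFF}$ in $O(|I|^\omega\epsilon^{-1/2+\delta})$ time, where $|I|$ is the input length. Then $K$-SAT can be solved in $O(2^{(1-\delta)\nu})$ time for every fixed $K$, and SETH is false.*

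**Proof.** Fix $K$, and let $k>2K$ be a constant to be chosen below. Constant factors may depend on $K$ and $k$. We may assume that the clauses are distinct, so there are $O(\nu^K)$ of them.

Put $X=2^{\lceil\nu/k\rceil}$. Divide the variables into $k$ blocks of at most $\lceil\nu/k\rceil$ variables, and take $m_i=i\,k!\,X+1$ for $1\le i\le k$. A prime dividing both $m_i$ and $m_j$ with $i<j$ would divide $(j-i)k!X$, hence $k!X$, which is impossible. So the moduli are pairwise coprime. The encoding has $Q=O(X^K)$ and $m=O(\nu^KX^K)$.

Take $r=m_k$ and the chain $d_k=1$, $d_{i-1}=C_id_i$. Then

$$N\le M=\prod_{i=1}^kC_i=O(X^k)=O(2^\nu).$$

Every integer in $[0,M)$ has a mixed-radix expansion $\sum_iy_id_i$ with $0\le y_i<C_i$. Since $y_i\le2rk$, we can write $y_i=z_i+2rw_i$ with integers $|z_i|\le r$ and $0\le w_i\le k$. Hence the integers in $[0,N)$ are covered by at most $(k+1)^k$ translates $W+s$, where $s=2r\sum_iw_id_i$.

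For each such $s$, shift all forbidden classes by $-s$ and apply Lemma 7.4. Run the assumed algorithm with $\epsilon=1/(\Gamma+3)$. If the formula is satisfiable, some instance falls under case (i), and the variance returned is at most $(1+\epsilon)(\Gamma+1)<\Gamma+2$. Otherwise every instance falls under case (ii), and the variance returned is at least $\Gamma+4$. This decides satisfiability.

Since $k>2K$, we have

$$1/\epsilon\le rkM^2+mQ^3+3=O(X2^{2\nu}).$$

There is an absolute constant $c_0$ such that the length of each instance, and the time to construct it and evaluate the answer, are $O((\nu X)^{c_0K})$. The total time is therefore

$$O\big((\nu X)^{c_0K\omega}(X2^{2\nu})^{1/2-\delta}\big)\le\nu^{O(1)}\,2^{\{1-2\delta+(c_0K\omega+1)/k\}\nu}.$$

Choosing $k>(c_0K\omega+1)/\delta$ makes this $O(2^{(1-\delta)\nu})$. □

By Theorem 6.1 and the remark following Theorem 4.1, $P_{AFF}$ has a scheme whose bit complexity is $\epsilon^{-1/2}$ times a polynomial in $|I|$ and $\log(1/\epsilon)$. Under SETH, the best exponent of $1/\epsilon$ for this problem is therefore exactly $1/2$.
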